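\documentclass{llncs}

\usepackage{amssymb,amsmath}
\usepackage{algpseudocode}

\newcommand{\vars}{{\tt vars}}

\begin{document}

\title{A Short Proof that Positive DNFs Can Be Delta-Decomposed in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A $\Delta$-decomposition represents a formula as a conjunction of components whose common variables lie in a given set $\Delta$. Ponomaryov proved, using factorization of multilinear polynomials, that the finest $\Delta$-decomposition of a positive DNF is computable in polynomial time. We give a self-contained proof of this theorem that rests on one elementary lemma. The finest variable partition consists of the connected components of a graph, which is built by evaluating the DNF once for each pair of variable occurrences. The resulting algorithm runs in cubic time for every positive DNF and every $\Delta$.
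\end{abstract}

\section{Introduction}

A positive DNF can be read as a list of winning coalitions in a voting game, or as a list of edges of a hypergraph. Writing it as a conjunction of formulas with fewer variables splits the game into smaller games, all of which have to be won. We refer to \cite{Bioch,CramaHammer} for applications of decomposition.

Such a splitting may become possible only when the parts are allowed to share a set of variables $\Delta$. For instance, the DNF
\begin{equation}\label{Eq:Example}
ya \vee ydb \vee xda \vee xdb \ \equiv\ (y\vee xd)\,(a\vee db)
\end{equation}
decomposes for $\Delta=\{d\}$, with the other variables partitioned into $\{x,y\}$ and $\{a,b\}$, but it does not decompose for $\Delta=\varnothing$. The problem is to find the finest such partition, given the DNF and $\Delta$.

For $\Delta=\varnothing$, Emelyanov and Ponomaryov \cite{EP2015} obtained a polynomial time decomposition algorithm through factorization of multilinear boolean polynomials, whose tractability also follows from the work of Shpilka and Volkovich \cite{SV}. Ponomaryov \cite[Theorem 3]{P2018} then proved that the finest partition is computable in polynomial time for any $\Delta$. His proof has three layers. The first is the factorization algorithm, and the second reduces the case $\Delta=\varnothing$ to it. The third reduces the general case to exponentially many instances with empty $\Delta$, shows that polynomially many of them suffice, and merges their partitions. This is the only proof of the general theorem that we know. The later article \cite{EP2020} studies the problem for several normal forms, but we have not been able to consult its full text.

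Our proof draws on a different line of work. Boros, Gurvich, and Hammer \cite{BGH} characterized the sets of variables contained in a minimal transversal of a positive DNF, i.e., in a minimal set meeting every term. They deduced that the co-occurrence graph of the minimal transversals is computable in polynomial time (see also \cite[Theorem 2.3 and Proposition 3.8]{BGMU}). The graph used below is theirs, and our definition of an edge is their criterion for two-element sets. Splitting a formula along the connected components of a co-occurrence graph is also a standard idea, familiar from read-once functions \cite[Chapter 10]{CramaHammer}. In logic synthesis, Choudhury and Mohanram \cite{CM} used a graph of inseparable pairs of variables, and its vertex cuts, to search for decompositions.

Our contribution is the observation that the graph of \cite{BGH} settles the $\Delta$-decomposition problem for positive DNFs, together with a direct proof. One deletes $\Delta$ from the graph and takes the connected components. A single lemma, proved from the definitions, replaces all three layers of the earlier argument and supplies the decomposition components as well. No cited result is used in the proof of the lemma or of the main theorem. Redundant terms, inessential variables, and the case $\Delta=\varnothing$ need no separate treatment.

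\section{Preliminaries}

We write $\vars(\varphi)$ for the set of variables occurring in a boolean expression $\varphi$, and $\equiv$ for logical equivalence. For a set of variables $X$, we let $\varphi(X)$ be the value of $\varphi$ when the variables in $X$ are true and all others are false.

A \emph{positive DNF} is a disjunction of \emph{terms}, each of which is a conjunction of variables. We treat a term as a set of variables, the empty term being the constant $1$. Thus, for a positive DNF, $\varphi(X)=1$ iff $X$ contains a term of $\varphi$. The \emph{size} of $\varphi$ is its length as a string. Running times refer to a random access machine.

For $U\subseteq\vars(\varphi)$, the \emph{projection} $\varphi|_U$ of a positive DNF $\varphi$ is the positive DNF whose terms are the sets $t\cap U$, for $t$ a term of $\varphi$. Clearly, $\varphi$ implies $\varphi|_U$. We keep the other terms even if one becomes empty, so that $\vars(\varphi|_U)=U$.

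\begin{definition}[$\Delta$-decomposability]\label{Def:Decomposability}
Let $\varphi$ be a boolean expression, let $\Delta\subseteq\vars(\varphi)$, and let $\pi=\{V_1,\ldots,V_n\}$ be a partition of $\vars(\varphi)\setminus\Delta$ into $n\geqslant 1$ nonempty blocks. We say that $\varphi$ \emph{admits} $\pi$ if
\[
\varphi\equiv\psi_1\wedge\ldots\wedge\psi_n
\]
for some boolean expressions $\psi_i$, called \emph{components}, with $\vars(\psi_i)\subseteq V_i\cup\Delta$. We call $\varphi$ \emph{$\Delta$-decomposable} if it admits a partition with at least two blocks.
\end{definition}

The components need not be positive. In \cite{P2018}, every component has to contain a variable outside $\Delta$, and decomposition with $\pi$ requires $\vars(\psi_i)=V_i\cup\Delta$. This gives the same notions, because a missing variable $x$ can be put into a component by adding the conjunct $x\vee\neg x$. If $\Delta=\vars(\varphi)$, then $\varphi$ is not $\Delta$-decomposable and there is nothing to compute, so from now on $\Delta$ is a proper subset.

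\begin{definition}[Finest Variable Partition]\label{Def:Finest}
A partition of $\vars(\varphi)\setminus\Delta$ is the \emph{finest variable partition} of $\varphi$ wrt $\Delta$ if $\varphi$ admits it and it refines every partition of this set that $\varphi$ admits.
\end{definition}

There is at most one such partition. Its existence is known in greater generality (see \cite{KM} for $\Delta=\varnothing$ and \cite{P2008} for any $\Delta$), and for positive DNFs it will come out of our proof. In \cite{P2018}, the finest partition is described as the one whose components are not $\Delta$-decomposable, and it is written as $\{\vars(\varphi)\}$ when there is a single block. Theorem \ref{Thm:Main} establishes this property of the components too, and Remark \ref{Rem:Definitions} compares the two descriptions.

\section{$\Delta$-decomposition of Positive DNFs}

\begin{definition}[Linked Variables]\label{Def:Linked}
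Distinct variables $x,y$ of a positive DNF $\varphi$ are \emph{linked} if $\varphi$ has terms $s\ni x$ and $t\ni y$ such that
\[
\varphi\bigl((s\setminus\{x\})\cup(t\setminus\{y\})\bigr)=0.
\]
The graph $G_\varphi$ has the vertex set $\vars(\varphi)$, and its edges are the linked pairs.
\end{definition}

The following lemma carries the whole argument.

\begin{lemma}[Separation Criterion]\label{Lem:Criterion}
Let $\varphi$ be a positive DNF, $\Delta\subsetneq\vars(\varphi)$, and $\pi=\{V_1,\ldots,V_n\}$ a partition of $\vars(\varphi)\setminus\Delta$. Put $U_i=V_i\cup\Delta$. The following are equivalent:
\begin{itemize}
\item[(a)] $\varphi$ admits $\pi$;
\item[(b)] no two variables from different blocks of $\pi$ are linked;
\item[(c)] $\varphi\equiv\varphi|_{U_1}\wedge\ldots\wedge\varphi|_{U_n}$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)\Rightarrow(b)$: Let $\varphi\equiv\psi_1\wedge\ldots\wedge\psi_n$, with $\vars(\psi_i)\subseteq U_i$. Suppose that $x,y\notin\Delta$ are linked by terms $s,t$, and put $Z=(s\setminus\{x\})\cup(t\setminus\{y\})$. Since $\varphi(Z)=0$, we have $\psi_i(Z)=0$ for some $i$. The sets $Z\cup\{x\}\supseteq s$ and $Z\cup\{y\}\supseteq t$ satisfy $\varphi$, and hence $\psi_i$. So $\psi_i$ depends on both $x$ and $y$, which gives $x,y\in V_i$.

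\medskip

$(b)\Rightarrow(c)$: As $\varphi$ implies its projections, it suffices to take $X\subseteq\vars(\varphi)$ with $\varphi(X)=0$ and find $i$ with $\varphi|_{U_i}(X)=0$. Extend $X$ to a maximal set $M\subseteq\vars(\varphi)$ that contains no term, and let $C=\vars(\varphi)\setminus M$.

By maximality, for each $x\in C$ there is a term $t_x\ni x$ with $t_x\setminus\{x\}\subseteq M$. Any two distinct $x,y\in C$ are therefore linked, because $(t_x\setminus\{x\})\cup(t_y\setminus\{y\})$ is a subset of $M$. By (b), it follows that $C\subseteq U_i$ for some $i$.

No term is contained in $M$, so every term $t$ has a variable in $C$. This variable belongs to $t\cap U_i$ and not to $X$. Hence $\varphi|_{U_i}(X)=0$.

\medskip

$(c)\Rightarrow(a)$: Take the projections as components. \qed
\end{proof}

Let $G_\varphi-\Delta$ be the graph obtained from $G_\varphi$ by deleting the vertices in $\Delta$.

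\begin{theorem}[The Finest $\Delta$-decomposition in Cubic Time]\label{Thm:Main}
Let $\varphi$ be a positive DNF of size $N$ and let $\Delta\subsetneq\vars(\varphi)$. The vertex sets $V_1,\ldots,V_n$ of the connected components of $G_\varphi-\Delta$ form the finest variable partition of $\varphi$ wrt $\Delta$. Moreover,
\begin{equation}\label{Eq:Finest}
\varphi\equiv\varphi|_{V_1\cup\Delta}\wedge\ldots\wedge\varphi|_{V_n\cup\Delta},
\end{equation}
and none of these projections is $\Delta$-decomposable. The partition and the projections can be computed in time $O(N^3)$.
\end{theorem}

\begin{proof}
Let $\sigma=\{V_1,\ldots,V_n\}$. Condition (b) of Lemma \ref{Lem:Criterion} says that no edge of $G_\varphi-\Delta$ joins different blocks of $\pi$, i.e., that $\sigma$ refines $\pi$. So $\varphi$ admits exactly the partitions refined by $\sigma$. Hence $\sigma$ is the finest one, and (c) gives (\ref{Eq:Finest}). If some $\varphi|_{V_i\cup\Delta}$ were $\Delta$-decomposable, then inserting its components into (\ref{Eq:Finest}) would give an admitted partition that splits $V_i$, which is impossible.

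To build $G_\varphi$, evaluate $\varphi$ as in Definition \ref{Def:Linked} for each pair of variable occurrences $x\in s$ and $y\in t$. There are at most $N^2$ pairs, and an evaluation takes time $O(N)$. The connected components are then found in time $O(N^2)$. Each of the at most $N$ projections takes time $O(N^2)$, including the removal of repeated terms. \qed
\end{proof}

This completes the proof of the main theorem of \cite{P2018}. The rest of the section contains an example, a comment on the definitions, a consequence, and the algorithm.

\begin{example}
For the DNF in (\ref{Eq:Example}), the terms $xda$ and $ya$ link $x$ with $y$, since $\{d,a\}$ contains no term. Checking the other pairs shows that $G_\varphi$ is the path with consecutive vertices $x,y,d,a,b$. It is connected, so $\varphi$ is not $\varnothing$-decomposable. Deleting $d$ leaves the blocks $\{x,y\}$ and $\{a,b\}$. The projections are $y\vee yd\vee xd\equiv y\vee xd$ and $a\vee db\vee da\equiv a\vee db$.
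\end{example}

\begin{remark}[Two Descriptions of the Finest Partition]\label{Rem:Definitions}
The partition $\sigma$ is the only admitted one for which none of the projections is $\Delta$-decomposable. Indeed, any other admitted partition has a block $B$ that is a union of at least two blocks of $\sigma$. Substitute $1$ in (\ref{Eq:Finest}) for the variables outside $B\cup\Delta$. The left side becomes $\varphi|_{B\cup\Delta}$. The conjuncts with $V_i\subseteq B$ are unchanged, and the others become $\varphi|_\Delta$, which each unchanged conjunct implies. So $\varphi|_{B\cup\Delta}$ is $\Delta$-decomposable.

Thus Definition \ref{Def:Finest} agrees with the description in \cite{P2018} when the components are the projections, as in the algorithm given there. With arbitrary components, that description would not determine a unique partition. For $\Delta=\{d\}$, the DNF $dxyz$ is equivalent both to $dx\wedge dy\wedge dz$ and to $(dxy\vee\neg d\,(x\vee y))\wedge dz$, and none of these five components is $\Delta$-decomposable.
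\end{remark}

Since $G_\varphi$ does not depend on $\Delta$, it also shows how to choose the shared variables.

\begin{corollary}[Smallest Set of Shared Variables]
Given a positive DNF $\varphi$, one can find in polynomial time a smallest set $\Delta$ for which $\varphi$ is $\Delta$-decomposable, or determine that there is none.
\end{corollary}

\begin{proof}
By Theorem \ref{Thm:Main}, these sets are exactly the vertex cuts of $G_\varphi$, i.e., the sets whose deletion leaves at least two connected components. A complete graph has none. In any other graph, a smallest vertex cut can be found in polynomial time by network flows \cite{ET}. \qed
\end{proof}

The procedure {\tt LinkDecompose} below is the algorithm of Theorem \ref{Thm:Main}. It takes a positive DNF $\varphi$ and a set $\Delta\subsetneq\vars(\varphi)$. Lines \ref{Line:Start}--\ref{Line:End} build $G_\varphi-\Delta$, and lines \ref{Line:Components}--\ref{Line:Return} return the finest partition with its components. The input is $\Delta$-decomposable iff more than one block is returned.

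\medskip

{\small
\begin{algorithmic}[1]
\Procedure{LinkDecompose}{$\varphi$, $\Delta$}
  \State $G\gets$ the graph on $\vars(\varphi)\setminus\Delta$ with no edges \label{Line:Start}
  \ForAll{terms $s,t$ of $\varphi$ and distinct $x\in s\setminus\Delta$, $y\in t\setminus\Delta$}
    \If{$(s\setminus\{x\})\cup(t\setminus\{y\})$ contains no term of $\varphi$}
      \State add the edge $\{x,y\}$ to $G$
    \EndIf
  \EndFor \label{Line:End}
  \State $\sigma\gets$ the vertex sets of the connected components of $G$ \label{Line:Components}
  \State \textbf{return} $\sigma$ and the projections $\varphi|_{V\cup\Delta}$, for $V\in\sigma$ \label{Line:Return}
\EndProcedure
\end{algorithmic}
}

\end{document}
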